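\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Communication-Efficient Federated Learning with a Varying Aggregation Period: Tight Bounds for the Final Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), users run gradient steps on their own data and a base station (BS) averages their models from time to time. The number of steps between two aggregations, called the period, is often revised during training. We determine, up to absolute constants, what these revisions cost the final model for smooth convex losses. With learning rate $\eta\le1/\beta$, $T$ local steps, initial distance $R$, gradient divergence $\delta$ and periods at most $\tau$, the worst-case error is of order
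\[
\frac{R^2}{\eta T}+\nu\,\min\{\eta(\tau-1)\delta^2,\ \beta\eta^2(\tau-1)^2\delta^2\},
\]
where $\nu-1$ counts the dyadic scales of remaining training time at which the period may change. The upper bound rests on the fact that, under an unchanged period, the loss can never rise by more than a constant multiple of the minimum above. The lower bound shows that switching between two periods can raise the loss again and again, even with exact gradients and an optimal initial model. Under delay and energy budgets, we then give a closed-form period that is order-optimal among all aggregation schedules fixed in advance.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ireless} devices hold much of the data on which models are trained, and moving these data to a server is often costly or forbidden. Federated learning (FL) leaves the data in place \cite{mcmahan}. Each user improves a copy of the model by local gradient steps, and a base station (BS) occasionally averages the copies. Rare aggregation saves delay and energy, but it lets the copies drift apart when the users' data differ. Choosing the aggregation times therefore requires a convergence bound that describes this drift correctly.

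Earlier analyses fall into two groups: 1) those with a fixed period $\tau$, and 2) those with a period that changes during training. In the first group, Yan \emph{et al.} \cite{yan} study the final model after $K$ rounds and $T=K\tau$ steps, for convex, Lipschitz and $\beta$-smooth losses with gradient divergence $\delta$. They state a bound on its error \cite[Theorem 3]{yan} and derive $\tau$ and $K$ from it in closed form. That theorem is our starting point. For a tuned learning rate, exact gradients and initial distance $R$, the best rate we know of in the literature is
\begin{equation}\label{known}
\frac{\beta R^2}{T}+\min\Big\{\frac{(\beta\delta^2R^4)^{1/3}}{K^{2/3}},\ \frac{\delta R}{\sqrt K}\Big\}.
\end{equation}
The first branch is due to Woodworth \emph{et al.} \cite{woodworth}, following \cite{khaled}, and the second to Patel \emph{et al.} \cite{patel26}. Lower bounds for a fixed period appear in \cite{woodworth,glasgow,patel24,patel26}.

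In the second group, Wang \emph{et al.} \cite{wang} recompute the period at each aggregation. Their bound, however, assumes a fixed period, grows exponentially with it, and concerns the best model seen. Decreasing periods are proposed in \cite{joshi}, and upper bounds for general sequences of periods are given in \cite{qin}.

These works do not determine how a change of period affects the \emph{final} model. The usual last-iterate arguments \cite{shamir,orabona,zamani,liu,cai} charge every round separately, which costs a logarithmic factor when the step size is constant. For subgradient and stochastic gradient descent on nonsmooth losses, that factor is necessary \cite{harvey}. We show that in FL with smooth losses and exact gradients it is governed by the times at which the period changes. Our contributions are the following.

\begin{itemize}
\item We bound the final error of every aggregation schedule. A run of equal periods, however long, is charged as a single step (Theorems \ref{t1} and \ref{t2}). No Lipschitz condition is needed.
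\item For a prescribed set of times at which the period may change, we prove matching upper and lower bounds (Theorem \ref{t3}). With $J$ runs, the drift term is multiplied by the smaller of $J$ and a logarithm of the training length. To our knowledge, this is the first proof that varying the period can make the final model worse than the best one by an unbounded factor.
\item We give a closed-form period and number of aggregations under delay and energy budgets. Up to a constant, they minimize the true worst-case error over all schedules, periodic or not (Theorem \ref{t4}).
\end{itemize}

Section II sets up the model. Section III contains the convergence results, Section IV treats the budgets, and Section V concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}

\subsection{Global and Local Updates}
There are $N$ users. User $i$ has $D_i$ samples and a loss $F_i:\mathbb R^d\to\mathbb R$. The global loss is $F=\sum_iD_iF_i/D$, where $D=\sum_iD_i$. Table \ref{tab} collects the notation.\footnote{We write $A\lesssim B$ or $A=O(B)$ when the implied constant is absolute, and $A\asymp B$ when $A\lesssim B\lesssim A$.}

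A \emph{schedule} is a sequence $\bm\tau=(\tau_1,\dots,\tau_K)$ of positive integers with sum $T$. In round $k$, every user starts from the current global model and performs $\tau_k$ steps
\[
\w_i\leftarrow\w_i-\eta\nabla F_i(\w_i).
\]
The BS then forms the new global model $\sum_iD_i\w_i/D$. The initial and final global models are $\w(0)$ and $\w(T)$.

A \emph{phase} is a maximal run of rounds with the same period. An integer $s$ with $0<s<T$ is a \emph{switching time} if a phase ends after step $s$.

\begin{table}[!t]
\caption{Main notation\label{tab}}
\centering
\begin{tabular}{cl}
\hline
$K$, $T$, $J$ & Numbers of rounds, local steps and phases\\
$\eta$, $\beta$, $b$ & Learning rate, smoothness constant, and $b=\beta\eta$\\
$\delta$, $R$ & Gradient divergence and initial distance\\
$\Delta(\tau)$ & Drift level of the period $\tau$, see \eqref{Delta}\\
$\Sw$, $\nu(\Sw)$ & Permitted switching times and their scale count, see \eqref{nu}\\
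$t_{tot}$, $E_{tot}$ & Delay and energy budgets\\
\hline
\end{tabular}
\end{table}

\subsection{Delay and Energy Consumption Model}
A round of period $\tau$ takes time $t_{tr}\tau^r+t_{cm}$ and energy $E_{tr}\tau+E_{cm}$. The four coefficients are positive and $r\ge1$. A fixed time per step gives $r=1$, and the constraints (17a) and (17b) of \cite{yan} have this form with $r=2$.

\subsection{Problem Formulation}
Fix $\eta,\beta,\delta,R>0$. Let $\Err(\bm\tau)$ be the supremum of $F(\w(T))-F(\w^*)$ over all systems that satisfy Assumption \ref{a1} below and have a minimizer $\w^*$ with $\|\w(0)-\w^*\|\le R$. The design problem is
\begin{equation}\label{prob}
\min_{K,\bm\tau}\ \Err(\bm\tau)\quad\text{s.t.}\quad
\sum_{k=1}^K(t_{tr}\tau_k^r+t_{cm})\le t_{tot},\qquad
\sum_{k=1}^K(E_{tr}\tau_k+E_{cm})\le E_{tot}.
\end{equation}

\section{Convergence Analysis of FL}

\begin{assumption}\label{a1}
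Each $F_i$ is convex and $\beta$-smooth, $b=\beta\eta\le1$, and for all $\w$,
\[
\sum_i\frac{D_i}{D}\|\nabla F_i(\w)-\nabla F(\w)\|^2\le\delta^2.
\]
\end{assumption}

The papers \cite{yan,wang} assume individual bounds $\|\nabla F_i-\nabla F\|\le\delta_i$. We may then take $\delta^2=\sum_iD_i\delta_i^2/D$. This root mean square agrees with their weighted mean when the $\delta_i$ are equal, as they are in all our lower bounds. The losses in our lower bounds are also Lipschitz, with constant at most $\max\{2\delta,R/(\eta T)\}$.

We do not use \cite[Theorem 3]{yan}, which cannot hold as stated. Its right side has the form $\epsilon^2/(c_0+c_1T)$ with $c_1>0$, where $\epsilon$ is a lower bound on the error itself. A positive error would then be at least $c_0+c_1T$, and this fails for gradient descent when $T$ is large.

For real $\tau\ge1$, define the \emph{drift level}
\begin{equation}\label{Delta}
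\Delta(\tau)=\psi\big(\eta(\tau-1)\delta\big),\qquad \psi(s)=\min\{\delta s,\beta s^2\}.
\end{equation}
The second entry gives the minimum when $b(\tau-1)\le1$, and the first does otherwise.

We stack the local models in $(\mathbb R^d)^N$, with inner product $\ip{y}{z}=\sum_i(D_i/D)\ip{y^{(i)}}{z^{(i)}}$, and identify $\w$ with $(\w,\dots,\w)$. Aggregation is the orthogonal projection $P$ onto these vectors. The function $f(y)=\eta\sum_i(D_i/D)F_i(y^{(i)})$ is convex and $b$-smooth, and
\begin{equation}\label{div}
f(\w)=\eta F(\w),\qquad \|(I-P)\nabla f(\w)\|\le\eta\delta .
\end{equation}
A round of period $\tau$ from the global model $x$ reads
\[
y_0=x,\qquad g_t=\nabla f(y_t),\qquad y_{t+1}=y_t-g_t,\qquad x^+=Py_\tau .
\]
To this round we attach the value
\[
\Psi=\sum_{t=0}^{\tau-1}\big[f(y_t)+\ip{g_t}{x-y_t}\big].
\]

\begin{lemma}\label{l1}
For every $\w$,
\begin{align}
\Psi+\ip{x-x^+}{\w-x}&\le\eta\tau F(\w),\label{up}\\
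\Psi&\ge\eta\tau\big(F(x^+)-\Delta(\tau)\big)+\tfrac12\|x-x^+\|^2.\label{low}
\end{align}
Consequently,
\begin{equation}\label{round}
2\eta\tau\big(F(x^+)-F(\w)-\Delta(\tau)\big)\le\|x-\w\|^2-\|x^+-\w\|^2 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

Summing \eqref{round} shows that the \emph{best} global model has error at most $R^2/(2\eta T)+\Delta(\max_k\tau_k)$, for any schedule. To reach the final model we compare different rounds. The next lemma does so without any dependence on $\beta$, which is what allows long periods.

\begin{lemma}\label{l2}
Let $y_t,y'_t$ be two gradient descent sequences for $f$ with unit step, and let $g_t,g'_t$ be their gradients. Put $n_t=\|g_t\|^2+\|g'_t\|^2$ and $\chi_t=\ip{g_t-g'_t}{y_t-y'_t}$. For $t_1\le t_2$,
\[
\sum_{t=t_1}^{t_2}\|g_t-g'_t\|^2\le6\Big(n_{t_1}\sum_{t=t_1}^{t_2}\chi_t\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

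\begin{theorem}\label{t1}
Let $x_0,\dots,x_K$ be consecutive global models produced with the same period $\tau$. Then
\[
F(x_K)\le\min_{0\le k\le K}F(x_k)+C\Delta(\tau),
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

Rounds of equal period apply the same nonexpansive map, a viewpoint also taken in \cite{malinovsky}. The error made in comparing two such rounds is small unless the map brings their starting points noticeably closer, and this can happen only rarely. Theorem \ref{t1} lets us treat a whole phase as one step.

\begin{theorem}\label{t2}
Suppose that phase $j$ has period $\tau^{(j)}$ and $T_j$ steps, for $j=1,\dots,J$. Then for every $\w$,
\begin{equation}\label{phases}
F(\w(T))-F(\w)\le\frac{\|\w(0)-\w\|^2}{2\eta T}+(C+1)\sum_{j=1}^J\frac{T_j}{T_j+\dots+T_J}\,\Delta(\tau^{(j)}).
\end{equation}
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

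The bound holds for the schedule actually used, so it covers adaptive controllers such as that of \cite{wang}. It does not require $F$ to have a minimizer. For $J=1$, the choice $\eta\tau=\min\{\tau/\beta,\max\{R/(\delta\sqrt K),(R^2/(\beta\delta^2K))^{1/3}\}\}$ recovers \eqref{known} for the final model.

We now turn to lower bounds. The first applies to every schedule.

\begin{lemma}\label{l3}
Every schedule satisfies $\Err(\bm\tau)\ge\frac18\min\{R^2/(\eta T),\beta R^2\}$. If $\beta\eta T\ge1$, then also $\Err(\bm\tau)\ge\Delta(T/K)/2048$.
\end{lemma}
\begin{proof}See Appendix E.\end{proof}

The second shows that the contributions of different phases can add up. Given a largest period $\tau\ge2$, put
\[
\tau_0=\max\{\tau,1/(\beta\eta)\}.
\]

\begin{lemma}\label{l4}
There is an absolute constant $M$, a power of two, with the following property. Let $T\ge V_1>\dots>V_{2n}$, where the $V_i$ are multiples of $\tau$, $V_{i+1}\le V_i/M$ and $V_{2n}\ge M\tau_0$. Use period $\tau$ between steps $T-V_{2j-1}$ and $T-V_{2j}$ for $j=1,\dots,n$, and period $1$ elsewhere. Then there are two users satisfying Assumption \ref{a1}, whose losses differ by a linear function, such that $\w(0)=\w^*$ and
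\[
F(\w(T))-F(\w^*)\gtrsim n\,\Delta(\tau).
\]
\end{lemma}
\begin{proof}See Appendix F.\end{proof}

For $\Sw\subseteq\{1,\dots,T-1\}$, define
\begin{equation}\label{nu}
\nu(\Sw)=1+\#\big\{i\ge0:\ 2^i\tau_0\le T-s<2^{i+1}\tau_0\text{ for some }s\in\Sw\big\}.
\end{equation}
Our main result follows.

\begin{theorem}\label{t3}
Let $\tau\ge2$. Let $\Err(T,\tau,\Sw)$ be the maximum of $\Err(\bm\tau)$ over all schedules with $T$ steps, periods at most $\tau$, and switching times in $\Sw$. Then
\begin{equation}\label{main}
\Err(T,\tau,\Sw)\le\frac{R^2}{2\eta T}+O\big(\nu(\Sw)\,\Delta(\tau)\big).
\end{equation}
If $\beta\eta T\ge1$, and $T$ and the elements of $\Sw$ are multiples of $\tau$, then
\begin{equation}\label{tight}
\Err(T,\tau,\Sw)\asymp\frac{R^2}{\eta T}+\nu(\Sw)\,\Delta(\tau).
\end{equation}
\end{theorem}
\begin{proof}See Appendix G.\end{proof}

Many changes within one scale of remaining time thus cost no more than one change, up to a constant. Changes at different scales are paid for separately. Two special cases are useful in design.

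\begin{corollary}
Let $\beta\eta T\ge1$ and let $T$ be a multiple of $\tau\ge2$. Over schedules with $T$ steps, periods at most $\tau$ and at most $J$ phases,
\[
\max_{\bm\tau}\Err(\bm\tau)\asymp\frac{R^2}{\eta T}+\min\Big\{J,\ 1+\log_2\frac T{\tau_0}\Big\}\,\Delta(\tau).
\]
\end{corollary}
\begin{proof}
The switching times of such a schedule have $\nu\le\min\{J,2+\log_2(T/\tau_0)\}$. Conversely, the times $T-2^i\tau$ with $\tau_0\le2^i\tau<T$ lie in distinct scales, and there are at least $\log_2(T/\tau_0)-1$ of them. Let $\Sw$ consist of $J-1$ of these times, or of all of them if there are fewer.
\end{proof}

\begin{corollary}\label{c2}
If all periods are at most $\tau$ and the last phase has at least $T/2$ steps, then $\Err(\bm\tau)\le R^2/(2\eta T)+2(C+1)\Delta(\tau)$.
\end{corollary}
\begin{proof}
The fractions in \eqref{phases} sum to at most $2$.
\end{proof}

\section{Optimal Trade-off between Local and Global Updates}
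By Theorem \ref{t2} and Lemma \ref{l3}, when $\beta\eta T\ge1$ no schedule beats a periodic one with the same $T$ and $K$ by more than a constant factor. Problem \eqref{prob} therefore reduces to the choice of a single period.

\subsection{Proposed Solution}
The share of the budget used by one round is
\[
c(\tau)=\max\Big\{\frac{t_{tr}\tau^r+t_{cm}}{t_{tot}},\ \frac{E_{tr}\tau+E_{cm}}{E_{tot}}\Big\}.
\]
Define its communication and computation parts by
\[
\alpha=\max\Big\{\frac{t_{cm}}{t_{tot}},\frac{E_{cm}}{E_{tot}}\Big\},\qquad
\pi(\tau)=\max\Big\{\frac{t_{tr}\tau^r}{t_{tot}},\frac{E_{tr}\tau}{E_{tot}}\Big\},
\]
and put $\Phi(\tau)=R^2\max\{\alpha,\pi(\tau)\}/(\eta\tau)$. The two relevant thresholds are
\[
\tau_c=\min\Big\{\Big(\frac{\alpha t_{tot}}{t_{tr}}\Big)^{1/r},\ \frac{\alpha E_{tot}}{E_{tr}}\Big\},\qquad
\tau_h=\frac1\eta\max\Big\{\frac{R\sqrt\alpha}{\delta},\ \Big(\frac{\alpha R^2}{\beta\delta^2}\Big)^{1/3}\Big\}.
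\]
At $\tau_c$, computation costs as much as communication: $\pi(\tau_c)=\alpha$. At $\tau_h$, drift balances the optimization error: $\psi(\eta\tau_h\delta)=\alpha R^2/(\eta\tau_h)$.

\begin{theorem}\label{t4}
Assume $c(1)\le1/2$, and let
\[
\tau^*=\max\{1,\lfloor\min\{\tau_c,\tau_h\}\rfloor\},\qquad K^*=\lfloor1/c(\tau^*)\rfloor .
\]
The schedule with $K^*$ rounds of period $\tau^*$ is feasible for \eqref{prob} and has $\Err\lesssim\Phi(\tau^*)$. Every feasible schedule has $\Err\gtrsim\min\{\Phi(\tau^*),\beta R^2\}$.
\end{theorem}
\begin{proof}See Appendix H.\end{proof}

Hence $(\tau^*,K^*)$ solves \eqref{prob} up to an absolute constant whenever $\Phi(\tau^*)\le\beta R^2$. Otherwise the budgets are too small for any schedule to improve on the order $\beta R^2$ guaranteed by the initial model. The converse concerns schedules chosen independently of the losses, as in \eqref{prob}.

\section{Conclusions}
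We have found the order of the worst-case final error of FL when the aggregation period may change at prescribed times. Each scale of remaining time that contains a change can add one drift level, while a phase of any length adds at most a constant number of them. Under delay and energy budgets a single closed-form period is order-optimal. A controller that must adapt avoids the extra factor by freezing its period halfway through training.

The results assume convex losses, exact gradients and $\eta\le1/\beta$, and the constants have not been optimized. The lower bound in \eqref{tight} is for the worst schedule with the permitted switching times. We do not claim that every such schedule attains it.

\appendices

\section{Proof of Lemma \ref{l1}}
We first record standard facts. A convex $b$-smooth function satisfies \cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{std}
\frac{\|\nabla f(y)-\nabla f(z)\|^2}{2b}\le f(y)-f(z)-\ip{\nabla f(z)}{y-z}\le\frac b2\|y-z\|^2 .
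\end{equation}
Since $b\le1$, in the notation of Lemma \ref{l2} this gives
\begin{gather}
\|g_t-g'_t\|^2\le b\chi_t,\qquad \|y_{t+1}-y'_{t+1}\|^2\le\|y_t-y'_t\|^2-\chi_t,\label{nonexp}\\
f(y_t)-f(y_{t+1})\ge\tfrac12\big(\|g_t\|^2+\|g_{t+1}\|^2\big).\label{desc}
\end{gather}
In particular a gradient step is nonexpansive, and $\|g_t\|$ is nonincreasing.

Inequality \eqref{up} follows from convexity and $P\sum_tg_t=x-x^+$. Inequalities \eqref{up} and \eqref{low} together give \eqref{round}. It remains to prove \eqref{low}.

As in \cite{wang}, compare $y_t$ with centralized descent, $u_0=x$ and $u_{t+1}=u_t-P\nabla f(u_t)$. Nonexpansiveness and \eqref{div} give $\|y_{t+1}-u_{t+1}\|\le\|y_t-u_t\|+\eta\delta$. With $\bar y_t=Py_t$, it follows that
\begin{equation}\label{disp}
\|y_t-\bar y_t\|\le t\eta\delta .
\end{equation}
Since $P(y_\tau-x^+)=0$, convexity and \eqref{div} also give
\begin{equation}\label{avg}
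f(y_\tau)\ge f(x^+)-\eta\delta\|y_\tau-x^+\| .
\end{equation}
Put $\xi=\eta(\tau-1)\delta$.

\textbf{Case 1: $b(\tau-1)\le1$.} For $t<\tau$ we have $\|\bar y_{t+1}-y_t\|^2\le\|Pg_t\|^2+\xi^2$. Smoothness at $y_t$ gives
\[
f(\bar y_{t+1})\le f(y_t)+\ip{g_t}{x-y_t}+\tfrac12\big(\|\bar y_t-x\|^2-\|\bar y_{t+1}-x\|^2\big)+\tfrac12b\xi^2 .
\]
Smoothness at $\bar y_t$ gives
\begin{equation}\label{rise}
f(\bar y_{t+1})-f(\bar y_t)\le\tfrac12\|P(\nabla f(\bar y_t)-g_t)\|^2\le\tfrac12b^2\xi^2 ,
\end{equation}
so $f(x^+)\le f(\bar y_{t+1})+b\xi^2/2$. Summing over $t$ yields $\tau f(x^+)\le\Psi-\frac12\|x-x^+\|^2+\tau b\xi^2$, which is \eqref{low}.

\textbf{Case 2: $b(\tau-1)>1$.} Expanding $\|\sum_tg_t\|^2$ and using \eqref{desc},
\[
\Psi=\sum_{t<\tau}\big[f(y_t)-\tfrac12\|g_t\|^2\big]+\tfrac12\|x-y_\tau\|^2
\ge\tau f(y_\tau)+\tfrac12\|x-x^+\|^2+\tfrac12\|y_\tau-x^+\|^2 .
\]
By \eqref{avg}, the right side is at least $\tau f(x^+)+\frac12\|x-x^+\|^2-\frac12(\eta\tau\delta)^2$. Since $\tau\ge2$, we have $\eta\tau\delta^2/2\le\Delta(\tau)$, and \eqref{low} follows. \qed

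\section{Proof of Lemma \ref{l2}}
Fix an integer $j\ge1$, and let sums over $s$ run from $t$ to $t+j-1$. Convexity gives
\[
f(y'_{t+j})\ge f(y_t)+\ip{g_t}{y'_t-y_t}-\sum_s\ip{g_t}{g'_s}.
\]
Add the same inequality with the two sequences exchanged, and apply \eqref{desc}:
\[
\sum_s\big(\ip{g_t}{g'_s}+\ip{g'_t}{g_s}\big)\ge\tfrac12\sum_s(n_s+n_{s+1})-\chi_t .
\]
Because $n_s$ is nonincreasing, expanding the squares gives
\begin{equation}\label{cross}
\sum_s\big(\|g_t-g'_s\|^2+\|g'_t-g_s\|^2\big)\le j(n_t-n_{t+j})+2\chi_t .
\end{equation}
Applying \eqref{cross} to the pairs $(y,y)$ and $(y',y')$ gives
\[
\sum_s\big(\|g_t-g_s\|^2+\|g'_t-g'_s\|^2\big)\le j(n_t-n_{t+j}).
\]
For each $s$, the four squares in the last two displays sum to at least $\|g_t-g'_t\|^2$. Therefore
\[
\|g_t-g'_t\|^2\le2(n_t-n_{t+j})+2\chi_t/j .
\]
Let $X$ be the left side in the lemma, and put $n=n_{t_1}$ and $q=\sum_{t=t_1}^{t_2}\chi_t$. Summing over $t$ gives $X\le2jn+2q/j$. If $q>n>0$, the choice $j=\lceil\sqrt{q/n}\rceil$ yields $X\le6\sqrt{nq}$. If $q\le n$, then $X\le q\le\sqrt{nq}$ by \eqref{nonexp}. If $n=0$, then $X=0$. \qed

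\section{Proof of Theorem \ref{t1}}
For $\tau=1$, inequality \eqref{round} with $\w=x$ shows that the loss is nonincreasing. Let $\tau\ge2$. After discarding the rounds before a best model, we may assume that $K\ge1$ and that $d_k=F(x_k)-F(x_0)\ge0$ for all $k$. Write $\gamma=\eta\tau$, $\Delta=\Delta(\tau)$ and $\sigma=3\gamma\Delta$.

For $0\le k<K$, a subscript $k$ refers to the round that starts at $x_k$. Put
\[
v_k=x_k-x_{k+1},\qquad a_k=\Psi_k-\gamma F(x_0)+2\gamma\Delta,\qquad s_k=\gamma(d_k+2\Delta).
\]
Inequalities \eqref{up} and \eqref{low}, and the sum of \eqref{round} with $\w=x_0$, give
\begin{equation}\label{as}
\gamma(d_{k+1}+\Delta)+\tfrac12\|v_k\|^2\le a_k\le s_k,\qquad s_{k+1}\le2a_k,\qquad\sum_{k<K}s_k\le K\sigma .
\end{equation}
It suffices to prove $a_{K-1}\lesssim\sigma$. This is immediate for $K<4$, so let $K\ge4$.

\textbf{Step 1: comparing two rounds.} For $0\le k,l<K$, let
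\[
S=s_k+s_l,\qquad Q=Q_{kl}=\|x_k-x_l\|^2-\|x_{k+1}-x_{l+1}\|^2 .
\]
Apply \eqref{nonexp} to the two local sequences. Since $P$ is a projection, $Q\ge\sum_{t<\tau}\chi_t\ge0$. We claim that
\begin{equation}\label{two}
a_k-a_l\le\ip{v_k}{x_k-x_l}+e_{kl},\qquad\|v_k-v_l\|^2\le e_{kl},
\end{equation}
where $e_{kl}=C_0\min\{S,S^{3/4}Q^{1/4}\}$ and $C_0$ is absolute.

Let $X=a_k-a_l-\ip{v_k}{x_k-x_l}$. By \eqref{up} with $\w=x_l$, we have $X\le s_l-a_l\le S$. By \eqref{as}, $\|v_k-v_l\|^2\le4S$. For the finer bounds, put
\[
m=\sum_{t<\tau}\|g_{k,t}-g_{l,t}\|,\qquad W_l=\tau\sum_{t<\tau}\|g_{l,t}\|^2 .
\]
Convexity gives
\[
f(y_{l,t})+\ip{g_{l,t}}{x_l-y_{l,t}}\ge f(y_{k,t})+\ip{g_{k,t}}{x_l-y_{k,t}}+\ip{g_{l,t}-g_{k,t}}{x_l-y_{l,t}} .
\]
Sum over $t$ and use $\|x_l-y_{l,t}\|\le\sqrt{W_l}$ to obtain $X\le m\sqrt{W_l}$. Also $\|v_k-v_l\|\le m$. By \eqref{desc}, \eqref{disp}, \eqref{avg} and $d_{l+1}\ge0$,
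\[
W_l\le2\gamma d_l+2\gamma^2\delta^2 .
\]

Suppose $b(\tau-1)\le1$. Then $b\tau\le2$ and $\beta\gamma^2\delta^2\le4\Delta$, so $b\tau W_l\le4s_l$. By \eqref{nonexp}, $m^2\le b\tau Q$. Hence $X\le2\sqrt{SQ}$ and $m^2\le2Q$.

Suppose $b(\tau-1)>1$. Then $W_l\le2s_l$. As the gradient norms are nonincreasing, $n_t\le2S/(\tau(t+1))$ for $t<\tau$. Split the steps into the ranges $2^j-1\le t<2^{j+1}-1$. Cauchy--Schwarz and Lemma \ref{l2} on each range give
\[
m\le\sum_{j\ge0:\,2^j\le\tau}\sqrt6\,\big(2^{j+1}SQ/\tau\big)^{1/4}\lesssim(SQ)^{1/4}.
\]
Hence $X\lesssim S^{3/4}Q^{1/4}$ and $m^2\lesssim\sqrt{SQ}$.

Since $\min\{S,Q\}\le\min\{S,\sqrt{SQ}\}\le S^{3/4}Q^{1/4}$, claim \eqref{two} holds in both cases.

\textbf{Step 2: the model moves slowly in the second half.} Let $E_j(l)=\|x_{l+j}-x_l\|^2$. Then $E_j(l)-E_j(l+1)=Q_{l,l+j}\ge0$. Put $K'=\lfloor K/2\rfloor$, and for $0\le l<K'$ and $1\le i\le K'$ let
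\[
Z_i(l)=a_l-a_{l+i}+2e_{l,l+i}.
\]
By \eqref{two} with $k=l+1$,
\[
E_1(l)\le2\ip{v_{l+1}}{v_l}+\|v_{l+1}-v_l\|^2\le2Z_1(l).
\]
We also have the identity
\begin{equation}\label{ident}
2\ip{v_k}{x_k-x_l}=\|x_k-x_l\|^2-\|x_{k+1}-x_l\|^2+E_1(k).
\end{equation}
Summing the first part of \eqref{two} over $l\le k<l+j$ therefore gives, for $j\le K'$,
\begin{equation}\label{EZ}
E_j(l)\le2jZ_1(l)+2\sum_{i=1}^{j-1}Z_i(l).
\end{equation}

We use \eqref{EZ} twice. First, $e_{kl}\le C_0(s_k+s_l)$ and \eqref{as} give $\sum_{l<K'}E_j(l)\lesssim jK\sigma$. Summation by parts then shows
\[
\sum_{l<K'}(l+1)Q_{l,l+i}\le\sum_{l<K'}E_i(l)\lesssim iK\sigma,\qquad
\sum_{l<K'}(l+1)(a_l-a_{l+i})\le iK\sigma .
\]
By H\"older's inequality, $\sum_{l<K'}(l+1)e_{l,l+i}\lesssim(K^2\sigma)^{3/4}(iK\sigma)^{1/4}$. Thus $\sum_{l<K'}(l+1)Z_i(l)\lesssim K^2\sigma(i/K)^{1/4}$.

Second, sum \eqref{EZ} with weights $l+1$. Since $E_j$ is nonincreasing,
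\begin{equation}\label{slow}
E_j(l)\lesssim j\sigma(j/K)^{1/4}\qquad(l\ge K',\ j\le K',\ l+j\le K).
\end{equation}

\textbf{Step 3: suffix averages.} We compare suffix averages, as in \cite{shamir}. Here the errors turn out to be summable. Let $L_0$ be the largest power of two not exceeding $K$. For $L=1,2,4,\dots,L_0$, let $A_L$ be the mean of $a_k$ over $I_L=\{K-L,\dots,K-1\}$, and put $A^*=\max_LA_L$. For $L\ge L_0/2$, \eqref{as} gives $A_L\le4\sigma$.

Let $L\le L_0/4$ and $\omega_L=\sigma(L/K)^{1/4}$. Average the first part of \eqref{two} over $k\in I_L$ and $l\in I_{2L}$.
\begin{itemize}
\item By \eqref{ident} and \eqref{slow}, the mean of the inner product is at most $O(\omega_L)$.
\item By telescoping in $l$, the mean of $Q_{kl}$ is at most $L^{-2}\sum_{j<2L}E_j(K-2L)\lesssim\omega_L$.
\item Since $s_k\le2a_{k-1}$, the mean of $s_k+s_l$ is at most $4A_{2L}+4A_{4L}\le8A^*$.
\end{itemize}
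H\"older's inequality now gives $A_L-A_{2L}\lesssim\omega_L+(A^*)^{3/4}\omega_L^{1/4}$. Both terms form geometric series in $L$, so $A^*\lesssim\sigma+(A^*)^{3/4}\sigma^{1/4}$. Hence $a_{K-1}=A_1\le A^*\lesssim\sigma$. \qed

\section{Proof of Theorem \ref{t2}}
We apply the weighted suffix argument of \cite{shamir,orabona} to groups of rounds. Split the rounds into consecutive segments $j=1,\dots,J$. Let segment $j$ have $T_j$ steps and end at the model $z_j$, and put $z_0=\w(0)$ and $V_j=T_j+\dots+T_J$. Suppose that
\begin{equation}\label{seg}
F(z_j)-F(x_k)+\Delta(\tau_k)\le e_j
\end{equation}
for each round $k$ in segment $j$, where $x_k$ is the model after round $k$. Summing \eqref{round} over the segment gives
\begin{equation}\label{segineq}
2\eta T_j\big(F(z_j)-e_j-F(\w)\big)\le\|z_{j-1}-\w\|^2-\|z_j-\w\|^2 .
\end{equation}
Let $\bar F_j=V_j^{-1}\sum_{i\ge j}T_i(F(z_i)-e_i)$. Summing \eqref{segineq} over all segments gives $\bar F_1\le F(\w)+\|z_0-\w\|^2/(2\eta T)$. Summing over the segments after $j$ with $\w=z_j$ gives $\bar F_{j+1}\le F(z_j)$. Hence
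\[
V_j\bar F_j=T_j(F(z_j)-e_j)+V_{j+1}\bar F_{j+1}\ge V_j\bar F_{j+1}-T_je_j .
\]
Since $\bar F_J=F(\w(T))-e_J$, we conclude that
\begin{equation}\label{general}
F(\w(T))-F(\w)\le\frac{\|\w(0)-\w\|^2}{2\eta T}+\sum_{j=1}^J\frac{T_j}{V_j}e_j .
\end{equation}
When the segments are the phases, Theorem \ref{t1} gives \eqref{seg} with $e_j=(C+1)\Delta(\tau^{(j)})$. \qed

\section{Proof of Lemma \ref{l3}}
Let $H_G$ be the Huber function with $H_G(0)=0$ whose derivative is $\beta s$ clipped to $[-G,G]$. It is convex and $\beta$-smooth, and $H_G(s)\ge\frac12\min\{G|s|,\beta s^2\}$.

The first bound uses the standard example for gradient descent \cite{drori}. Give all users the loss $H_G$ with $G=\frac12R\min\{1/(\eta T),\beta\}$, and start at $R$. Each step moves by at most $\eta G$, so $\w(T)\ge R/2$ and the error is at least $GR/4$.

The second example combines opposite linear terms with rank-one curvature in two different directions; compare \cite{woodworth,patel24}. Put $\lambda_k=1-(1-b)^{\tau_k}$ and $Y=\sum_k\lambda_k$. Since $\lambda_k\ge\frac12\min\{1,b\tau_k\}$ and $bT\ge1$, we have $Y\ge1/2$. Choose $\theta\in(0,\pi/4]$ with $\sin^2\theta=1/(4Y)$, and let $G=\delta/2$ and $G'=G\cos\theta$. Two users of equal weight have the losses
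\[
F_\pm(x,z)=H_G(x\sin\theta\pm z\cos\theta)\mp Gz .
\]
Both are $\delta$-Lipschitz, so $\|\nabla F_\pm-\nabla F\|\le\delta$. Start at the minimizer $(0,0)$. By symmetry, the global models have the form $(x_k,0)$.

In round $k$, the argument of $H_G$ starts at $s_0=x_{k-1}\sin\theta$ and obeys $s_{t+1}=s_t-\eta H'_G(s_t)+\eta G'$. This map is nondecreasing and fixes $G'/\beta$. If $x_{k-1}\le0$, then $s_t\le G'/\beta$ throughout, and so $s_{t+1}\le(1-b)s_t+\eta G'$. Since $x_k=x_{k-1}+(s_{\tau_k}-s_0-\eta\tau_kG')\sin\theta$,
\[
x_k\le(1-\lambda_k\sin^2\theta)\,x_{k-1}-\frac{G'\sin\theta}{\beta}(b\tau_k-\lambda_k)\le0 .
\]
The product of all factors $1-\lambda_k\sin^2\theta$ is at least $3/4$. Therefore
\[
|x_K|\sin\theta\ge\frac{3G'}{16\beta}\cdot\frac{bT-Y}{Y}.
\]
Chebyshev's sum inequality gives
\[
b\tau_k-\lambda_k=b^2\sum_{t<\tau_k}(\tau_k-1-t)(1-b)^t\ge\tfrac12b(\tau_k-1)\lambda_k .
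\]
Thus $\lambda_k\le b\tau_k/(1+b(\tau_k-1)/2)$, and the right side is concave in $\tau_k$. By Jensen's inequality, $(bT-Y)/Y\ge b(T/K-1)/2$. Hence $|x_K|\sin\theta\ge\eta(T/K-1)\delta/32$. The error equals $H_G(x_K\sin\theta)$, which is at least $\Delta(T/K)/2048$. \qed

\section{Proof of Lemma \ref{l4}}
Put $V_{2n+1}=0$. \emph{Stage} $j$ consists of a \emph{long phase} of $T_j=V_{2j-1}-V_{2j}$ steps with period $\tau$, followed by a \emph{short phase} of $T'_j=V_{2j}-V_{2j+1}$ steps with period $1$. The hypotheses give
\begin{equation}\label{scales}
T_j\ge(M-1)T'_j,\qquad T'_j\ge(M-1)V_{2j+1},\qquad T'_j\ge M\tau_0 .
\end{equation}

Each stage has its own pair of coordinates. In the long phase, drift pushes this pair uphill. In the short phase the pair relaxes slightly, which directs the next push to the next pair. Later stages are too brief to undo the gain. The triangular maximum below is modeled on the nonsmooth example of \cite{harvey}.

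Let $\varepsilon$ be a sufficiently small absolute constant with $1/\varepsilon$ a power of two, and put $M=\varepsilon^{-4}$. In this appendix, the constants in $O(\cdot)$ do not depend on $\varepsilon$.

\textbf{Step 1: the losses.} Put $\mu=\varepsilon/\tau_0$. On $\mathbb R^{2n}$, with coordinates $x_j,x'_j$, define $p_j=\sigma_jx_j$ and $q_j=\sigma'_jx'_j$, where
\[
\mu\varepsilon\sigma_j^2=\frac1{100T'_j},\qquad\mu\varepsilon(\sigma'_j)^2=\frac1{T_j}.
\]
By \eqref{scales}, $\sigma'_j\le\sigma_j$, $\sigma_{j+1}^2\ge2\sigma_j^2$ and $\sum_j\sigma_j^2=O(\varepsilon^2)$.

Let $\vartheta(0)=0$, with $\vartheta'(s)$ equal to $s$ clipped to $[-2,2]$. Put $p^*=e^{-1/100}$ and $(p_0,q_0)=(p^*,1)$. Define the convex functions
\begin{gather*}
A=\sum_{i=1}^n\vartheta(p_i),\qquad
B_j=\sum_{i=1}^{j-1}\vartheta(p_i)+2000(q_{j-1}-p_{j-1})-9p_j-10q_j,\\
B=\max_{u\ge0,\ \sum_ju_j=1}\Big\{\sum_{j=1}^nu_jB_j+\frac\varepsilon2(1-\|u\|^2)\Big\}.
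\end{gather*}
We have $B\le\max_jB_j+\varepsilon/2$. Wherever one $B_j$ exceeds all the others by more than $\varepsilon$, we have $B=B_j$ in a neighborhood.

Each $B_j$ is $O(\sigma_j)$-Lipschitz and $O(\varepsilon^2)$-smooth. The maximizer $u$ is a $(1/\varepsilon)$-Lipschitz function of $(B_1,\dots,B_n)$, and $\nabla B=\sum_ju_j\nabla B_j$. Hence $B$ is $O(\varepsilon)$-Lipschitz and $O(\varepsilon)$-smooth. The same holds for $A$.

Choose $c$ so that
\begin{equation}\label{cdef}
\frac1\tau\sum_{t=0}^{\tau-1}\Big(\frac{t^2}{2(\tau-1)^2}-c\Big)_+=\frac1{10}.
\end{equation}
The left side exceeds $1/6$ at $c=0$, vanishes at $c=1/2$, and is $1$-Lipschitz in $c$. So there is a solution with $c\ge1/15$. With one more coordinate $z$, let
\[
\varphi(x,x',z)=\mu\max_{0\le\omega\le1}\Big\{(1-\omega)\varepsilon A+\omega\big(\varepsilon B+\vartheta(z)-c\big)-\frac{\omega^2}2\Big\}.
\]
The maximizing $\omega$ is $\vartheta(z)-c+\varepsilon(B-A)$ clipped to $[0,1]$. Thus $\varphi$ is convex, even in $z$, $O(\mu)$-Lipschitz and $O(\mu)$-smooth. Moreover $\varphi\ge\mu\varepsilon A\ge0$. At the origin $B-A\le20$, so $\omega=0$ and $\varphi=0$ there.

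Put $\xi=\eta(\tau-1)\delta$ and write $\w=\xi\cdot(x,x',z)$. Two users of equal weight receive
\[
F_\pm(\w)=\frac{\xi^2}{\eta}\varphi(x,x',z)\mp\delta\xi z .
\]
These losses are convex and $O(\varepsilon\beta)$-smooth, with $\|\nabla F_\pm-\nabla F\|=\delta$ and $\|\nabla F\|=O(\varepsilon\delta)$. Assumption \ref{a1} holds for small $\varepsilon$. We start at the minimizer $0$.

\textbf{Step 2: the dynamics.} In the coordinates $(x,x',z)$, a local step subtracts $\nabla\varphi$ and adds $\pm1/(\tau-1)$ to $z$. The two users always have equal $(x,x')$ and opposite $z$. Aggregation therefore only resets $z$ to $0$. At step $t$ of a round, $|z|=t/(\tau-1)+O(\varepsilon)$. The other coordinates obey
\begin{equation}\label{pq}
p_i\leftarrow p_i-\frac{(1-\omega)\vartheta'(p_i)+\omega\,\partial_{p_i}B}{100T'_i},\qquad
q_i\leftarrow q_i-\frac{\omega\,\partial_{q_i}B}{T_i}.
\end{equation}
The global model stays at $0$ until stage $1$ begins.

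Call a state in stage $j$ \emph{regular} if the following hold, with distances measured in the maximum norm.
\begin{enumerate}
\item For $i>j$, $(p_i,q_i)=(0,0)$.
\item For $i<j$, $(p_i,q_i)$ is within $10^{-5}$ of $(p^*,1)$.
\item In the long phase, $(p_j,q_j)$ is within $10^{-5}$ of the triangle $0\le q\le p\le1$. In the short phase, it is within $10^{-5}$ of the segment from $(1,1)$ to $(p^*,1)$.
\end{enumerate}
Note that $19.9<2000(1-p^*)<19.91$. At every regular state, $B-A\le20$. In a short phase gradients are taken at $z=0$, so $\omega=0$ there. In the long phase of stage $j$,
\begin{align*}
B_j-B_i&\ge\tfrac12(p^*)^2-9(1-p^*)-0.1>0.3&&(i<j),\\
B_j-B_i&\ge2000(1-p^*)-19.5-0.1>0.3&&(i>j),
\end{align*}
where $0.1$ covers the tolerances. Hence $B=B_j$ locally, and $|B-A|\le20$. By \eqref{cdef}, the mean of $\omega$ over a round of regular states in a long phase is $1/10+O(\varepsilon)$.

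We now show by induction on the steps that all states are regular. Assuming that all earlier states are regular, we verify conditions 1)--3) with $O(\varepsilon)$ in place of $10^{-5}$.

The pairs with $i>j$ do not move, because $\vartheta'(0)=0$ and $B_j$ does not involve them.

In the long phase put $h=\tau/(100T'_j)\le\varepsilon$. Within a round the pair $(p_j,q_j)$ moves by $O(h)$. By \eqref{pq}, a full round acts as
\[
1-p_j\leftarrow(1-0.9h)(1-p_j)+O(\varepsilon h),\qquad q_j\leftarrow q_j+\frac\tau{T_j}(1+O(\varepsilon)).
\]
After $k$ rounds, therefore,
\[
p_j=1-(1-0.9h)^k+O(\varepsilon),\qquad q_j=k\tau/T_j+O(\varepsilon).
\]
By \eqref{scales}, $(1-0.9h)^{T_j/\tau}\le\varepsilon$. Since $1-(1-0.9h)^k$ is concave in $k$, it is at least $(1-\varepsilon)k\tau/T_j$. So the pair stays within $O(\varepsilon)$ of the triangle and ends within $O(\varepsilon)$ of $(1,1)$.

In the short phase $q_j$ is constant, and each step multiplies $p_j$ by $1-1/(100T'_j)$. The pair stays within $O(\varepsilon)$ of the segment and ends within $O(\varepsilon)$ of $(p^*,1)$.

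After stage $j$, this pair moves by $O(1/T'_j)$ per step for $V_{2j+1}$ steps. By \eqref{scales}, the total movement is $O(\varepsilon)$. None of the constants depends on $j$ or $n$, so a small absolute $\varepsilon$ closes the induction.

\textbf{Step 3: the final loss.} At time $T$, every $p_j$ is within $10^{-5}$ of $p^*$, so $A\ge0.4n$. Since $\xi^2/(\eta\tau_0)\ge\Delta(\tau)/2$,
\[
F(\w(T))-F(\w^*)\ge\frac{\xi^2}\eta\,\mu\varepsilon A\ge0.2\,\varepsilon^2n\,\Delta(\tau).
\]
As $\varepsilon$ is an absolute constant, the lemma follows. \qed

\section{Proof of Theorem \ref{t3}}
\textbf{Upper bound.} If some switching time $s$ has $T-s<\tau_0$, merge all rounds after the first such time into one final segment. Take the remaining phases as the other segments.

Between any two global models of the merged segment, the loss rises by at most $\Delta(\tau)$. Indeed, if $b(\tau-1)\le1$, the segment has fewer than $\tau_0\le2/b$ steps, and by \eqref{rise} each adds at most $b\Delta(\tau)/2$. Otherwise it has at most $\tau-1$ steps. In that case, by \eqref{round} with $\w=x$, round $k$ adds at most $\Delta(\tau_k)\le\eta\tau_k\delta^2$. Together with Theorem \ref{t1}, this gives \eqref{seg} for all segments with $e_j\lesssim\Delta(\tau)$.

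It remains to bound $\sum_jT_j/V_j$ in \eqref{general}. The first segment and the merged segment contribute at most $1$ each. Every other segment has $V_j$ in one of the $\nu(\Sw)-1$ ranges $[2^i\tau_0,2^{i+1}\tau_0)$ counted in \eqref{nu}. Among the segments of one range, all but the last have total length below $2^i\tau_0$, so the range contributes at most $2$. Hence $\sum_jT_j/V_j\le2\nu(\Sw)$, which proves \eqref{main}.

\textbf{Lower bound.} The constant period $\tau$ is admissible, so Lemma \ref{l3} gives $\Err(T,\tau,\Sw)\gtrsim R^2/(\eta T)+\Delta(\tau)$.

Put $m=1+\log_2M$ and $n=\lfloor(\nu(\Sw)-1)/(2m)\rfloor$. If $n=0$, then $\nu(\Sw)=O(1)$ and we are done. Otherwise list the indices counted in \eqref{nu} in increasing order, and select those of ranks $m,2m,\dots,2nm$. For each selected index choose one $s\in\Sw$ in its range. The values $T-s$ are multiples of $\tau$ and are at least $M\tau_0$. Consecutive ones differ by a factor of at least $M$. The schedule of Lemma \ref{l4} built from these values is admissible, and it gives $\Err(T,\tau,\Sw)\gtrsim n\Delta(\tau)\gtrsim\nu(\Sw)\Delta(\tau)$. \qed

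\section{Proof of Theorem \ref{t4}}
We have $\max\{\alpha,\pi(\tau)\}\le c(\tau)\le\alpha+\pi(\tau)$. The function $\Phi$ equals $\alpha R^2/(\eta\tau)$ on $(0,\tau_c]$ and is nondecreasing on $[\tau_c,\infty)$.

\textbf{Upper bound.} If $\tau^*=1$, then $c(\tau^*)\le1/2$ and $\Delta(\tau^*)=0$. If $\tau^*\ge2$, then $\tau^*\le\tau_c$ gives $c(\tau^*)\le2\alpha\le1$, and $\tau^*\le\tau_h$ gives $\Delta(\tau^*)\le\Phi(\tau^*)$. In both cases $K^*\ge1$, the schedule is feasible, and $K^*\ge1/(2c(\tau^*))$. Thus $R^2/(\eta\tau^*K^*)\le4\Phi(\tau^*)$, and Theorem \ref{t2} gives $\Err\lesssim\Phi(\tau^*)$.

\textbf{Lower bound.} Take a feasible schedule. If $\beta\eta T<1$, Lemma \ref{l3} gives $\Err\ge\beta R^2/8$. Otherwise put $\bar\tau=T/K$. By Jensen's inequality $Kc(\bar\tau)\le1$, so Lemma \ref{l3} gives $\Err\gtrsim\Phi(\bar\tau)+\Delta(\bar\tau)$.

If $\tau_c\le1$, then $\tau^*=1$ and $\Phi(\bar\tau)\ge\Phi(\tau^*)$. Let $\tau_c>1$, so that $\Phi(\tau^*)=\alpha R^2/(\eta\tau^*)$. Since $\min\{\tau_c,\tau_h\}<2\tau^*$, one of the following cases applies.

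\textbf{Case 1: $\bar\tau\le2\tau^*$.} Then $\Phi(\bar\tau)\ge\alpha R^2/(\eta\bar\tau)\ge\Phi(\tau^*)/2$.

\textbf{Case 2: $\tau_c<2\tau^*<\bar\tau$.} Then $\Phi(\bar\tau)\ge\Phi(\tau_c)\ge\Phi(\tau^*)/2$.

\textbf{Case 3: $\tau_h<2\tau^*<\bar\tau$.} Then $\bar\tau-1\ge\tau_h/2$, so
\[
\Delta(\bar\tau)\ge\tfrac14\psi(\eta\tau_h\delta)=\frac{\alpha R^2}{4\eta\tau_h}\ge\tfrac18\Phi(\tau^*).
\]
In each case $\Err\gtrsim\Phi(\tau^*)$. \qed

\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{yan} Z. Yan, D. Li, Z. Zhang, and J. He, ``Revisiting communication-efficient federated learning with balanced global and local updates,'' arXiv:2205.01470, 2022.
\bibitem{woodworth} B. Woodworth, K. K. Patel, and N. Srebro, ``Minibatch vs local SGD for heterogeneous distributed learning,'' in \emph{Proc. NeurIPS}, 2020.
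\bibitem{khaled} A. Khaled, K. Mishchenko, and P. Richt\'arik, ``First analysis of local GD on heterogeneous data,'' arXiv:1909.04715, 2019.
\bibitem{patel26} K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, ``What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity,'' arXiv:2607.14731, 2026.
\bibitem{glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{patel24} K. K. Patel \emph{et al.}, ``The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication,'' in \emph{Proc. COLT}, 2024.
\bibitem{wang} S. Wang \emph{et al.}, ``Adaptive federated learning in resource constrained edge computing systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 37, no. 6, 2019.
\bibitem{joshi} J. Wang and G. Joshi, ``Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD,'' in \emph{Proc. MLSys}, 2019.
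\bibitem{qin} T. Qin, S. R. Etesami, and C. A. Uribe, ``The role of local steps in local SGD,'' arXiv:2203.06798, 2022.
\bibitem{shamir} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{Proc. ICML}, 2013.
\bibitem{orabona} F. Orabona, ``Last iterate of SGD converges (even in unbounded domains),'' blog post, 2020.
\bibitem{zamani} M. Zamani and F. Glineur, ``Exact convergence rate of the last iterate in subgradient methods,'' arXiv:2307.11134, 2023.
\bibitem{liu} Z. Liu and Z. Zhou, ``On the last-iterate convergence of shuffling gradient methods,'' in \emph{Proc. ICML}, 2024.
\bibitem{cai} X. Cai and J. Diakonikolas, ``Last iterate convergence of incremental methods and applications in continual learning,'' arXiv:2403.06873, 2024.
\bibitem{harvey} N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, ``Tight analyses for non-smooth stochastic gradient descent,'' in \emph{Proc. COLT}, 2019.
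\bibitem{malinovsky} G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, and P. Richt\'arik, ``From local SGD to local fixed-point methods for federated learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.
\bibitem{drori} Y. Drori and M. Teboulle, ``Performance of first-order methods for smooth convex minimization: A novel approach,'' \emph{Math. Program.}, vol. 145, 2014.
\end{thebibliography}

\end{document}
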